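# On the Size of Linear Programs that Imply the Intersecting Family Constraints for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matching contains at most one hyperedge of any intersecting family. Chan and Lau showed that these constraints reduce the integrality gap of unweighted $k$-uniform hypergraph matching to at most $(k+1)/2$. They enforced the constraints by a semidefinite program of polynomial size for all $k$, and by a linear program of polynomial size for constant $k$. We determine how large a linear relaxation must be if it implies all these constraints exactly, with arbitrary auxiliary variables allowed.

- For the complete $k$-uniform hypergraph on $n$ vertices, with $k$ and $n/k$ above an absolute constant, every such relaxation has $2^{\Omega(\min\{n,k^2\})}$ inequalities.
- Every $k$-uniform hypergraph with $n$ vertices and $m$ hyperedges has such a relaxation with $2^{O(\min\{n,k^2\})}m^3$ inequalities.

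Thus size polynomial in $m$ can be guaranteed for $k=O(\sqrt{\log m})$, and cannot be guaranteed for $k=\omega(\sqrt{\log m})$. For $n=k^2$, the smallest linear program has size $2^{\Theta(k^2)}$, while the Lovász $\vartheta$-function enforces the same constraints in size $2^{O(k\log k)}$.

## 1 Introduction

In the hypergraph matching problem we look for as many pairwise disjoint hyperedges as possible. For $k$-uniform hypergraphs the standard linear programming relaxation has integrality gap at most $k-1+1/k$, and projective planes attain this bound [FKS93]. A projective plane is an *intersecting family*: any two of its hyperedges meet. This suggests adding the *intersecting family constraints*

$$x(K):=\sum_{e\in K}x_e\le 1\qquad\text{for every intersecting family }K.$$

Chan and Lau [CL10] proved that with these constraints the gap of the unweighted problem is at most $(k+1)/2$. They also compared three ways of obtaining the constraints. The Sherali-Adams hierarchy fails to derive them in $\Omega(n/k^3)$ rounds. A linear program that enumerates the kernels of intersecting families has polynomial size when $k$ is a constant. The Lovász $\vartheta$-function implies them in polynomial size for every $k$.

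In this paper we ask how far the restriction to constant $k$ can be relaxed. We show that the right dependence on $k$ is $2^{\Theta(k^2)}$. In particular, no choice of auxiliary variables lets a linear program of polynomial size imply these constraints for all $k$.

### 1.1 Our Results

Let $H=(V,E)$ be a $k$-uniform hypergraph with $n$ vertices and $m$ hyperedges, where $k\ge2$. A *linear relaxation* is a system of linear equations and inequalities in $x\in\mathbb R^E$ and any auxiliary variables, such that the indicator vector of each matching extends to a feasible solution. Its *size* is the number of inequalities.

Let $\ell(H)$ be the least size of a linear relaxation that implies $x\ge0$ and all the intersecting family constraints. We write $\ell(n,k)$ when $H$ is complete. A relaxation for the complete hypergraph serves every instance $F\subseteq E$ on the same vertices, through the objective $x(F)$. Our main result is the following lower bound.

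**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all $k\ge C$ and $n\ge Ck$,*

$$\ell(n,k)\ge 2^{c\min\{n,k^2\}}.$$

The proof uses only that the relaxation has value at most one on each instance with matching number one. The $\vartheta$-function equals one on these instances. So the bound applies to every linear relaxation that is at least as tight as $\vartheta$ on all unweighted instances.

The matching polytope itself has a formulation of size $2^{O(n)}$. Hence, for $Ck\le n\le k^2$, implying the intersecting family constraints costs as much as describing the matching polytope exactly, up to a constant factor in the exponent. For larger $n$ the bound is also tight, apart from a factor polynomial in $m$.

**Theorem 1.2.** *Every $k$-uniform hypergraph $H$ with $n$ vertices and $m$ hyperedges satisfies $\ell(H)\le 2^{O(\min\{n,k^2\})}m^3$.*

Together the two theorems give a threshold. Logarithms are to base two.

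**Corollary 1.3.** *If $k=O(\sqrt{\log m})$, then every $k$-uniform hypergraph $H$ with at most $m$ hyperedges has $\ell(H)\le m^{O(1)}$. If $k=\omega(\sqrt{\log m})$, then there are $k$-uniform hypergraphs $H$ with at most $m$ hyperedges and $\ell(H)\ge m^{\omega(1)}$.*

For the complete hypergraph with $n=k^2$ we have $m=2^{\Theta(k\log k)}$, and so

$$\ell(k^2,k)=2^{\Theta(k^2)}=m^{\Theta(\log m/(\log\log m)^2)}.$$

In contrast, the theta body implies the same constraints with one semidefinite matrix of order $m+1$ [GLS88]. Our proofs also show that the Clique versus Independent Set problem on the Kneser graph of $k$-subsets of a $k^2$-set has deterministic communication complexity $\Theta(k^2)$.

Theorem 1.1 concerns relaxations that imply the constraints exactly. It does not exclude smaller programs that satisfy them approximately, or that reach worst-case gap $(k+1)/2$ by other means. We have not optimized the constants.

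### 1.2 Techniques

By the factorization theorem of Yannakakis [Yan91], it suffices to bound the nonnegative rank of the matrix $1-|K\cap M|$, indexed by intersecting families $K$ and matchings $M$. Our matchings are perfect, and we view them as colorings of the vertices.

To define $K$, we hide a grid in the vertex set and take all hyperedges that contain one column and meet every other column. This family is known as a grid quorum system [CAA92]. A similar shape underlies the pointer function of Göös, Pitassi and Watson [GPW15].

We use the hyperplane separation method, as in [Rot14]. That is, we construct a signed measure of total mass one on the disjoint pairs $(K,M)$, under which every rectangle of disjoint pairs has tiny mass. There are three steps.

1. We build the measure from a truncated power series. On its support, most color classes meet all columns other than their own. It is also a combination of finite differences, each of high order in every column that it involves.
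2. We split a rectangle of disjoint pairs into parts. On each part that matters, many color classes never contain their own column. Otherwise we could combine two pairs of the rectangle into a pair that is not disjoint.
3. Only differences involving all these columns contribute to such a part. A spectral bound shows that they are exponentially small in the number of grid cells.

The splitting adapts the density-restoring partition of [GLM+16, GPW17]. The spectral step follows the pattern matrix method [She11]. The use of an exact algebraic witness is in the spirit of [PR18].

### 1.3 Related Work

The kernel program of [CL10] has size $n^{f(k)}$ for fixed $k$, with $f$ exponential in $k$. Hajiaghayi and Mittal [HM26] recently determined the asymptotic approximability of $k$-set packing. The first level of their neighborhood relaxation implies the intersecting family constraints in size $m^{O(k)}$. The Clique versus Independent Set protocol of Yannakakis gives size $m^{O(\log m)}$ for all $k$ [Yan91, AF18]. In Theorem 1.2 the exponent of $m$ is an absolute constant.

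Singh and Talwar [ST10] reached gap $(k+1)/2$ with $O(k^2)$ rounds of Chvátal-Gomory cuts. Eisenbrand, Fiorini, Rohwedder and Wei [EFRW26] reduced this to $O(\log k)$ rounds.

The closest lower bounds concern Clique versus Independent Set on specially constructed graphs. Göös [Goo15] gave the first superlogarithmic co-nondeterministic lower bound. Balodis et al. [BBG+21] obtained a nearly optimal bound, and Pabbaraju [Pab26] obtained the optimal $\Omega(\log^2m)$ for graphs on $m$ vertices.

These results already show that clique constraints can require linear programs of superpolynomial size. However, the generic representation of an $m$-vertex graph as an intersection graph of hyperedges uses hyperedges of size up to $m$, and so it yields only $2^{\Omega(\log^2k)}$. To our knowledge, no lower bound superpolynomial in $m$ was known for complete hypergraphs. The $2^{\Omega(n)}$ bound of Rothvoss [Rot14] for graph matching relies on odd-set constraints, which our relaxations need not imply.

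## 2 A Linear Program for the Intersecting Family Constraints

A *rectangle* is a product of a set of intersecting families and a set of matchings. We call it *disjoint* if $K\cap M=\emptyset$ for each of its pairs $(K,M)$. We recall the standard connection to linear programs.

**Lemma 2.1.** ([Yan91]) *If a linear relaxation of size $r$ implies the intersecting family constraints, then there are nonnegative functions $u_t,v_t$ with*

$$1-|K\cap M|=\sum_{t=0}^r u_t(K)\,v_t(M).$$

*Conversely, if the disjoint pairs $(K,M)$ with $K\neq\emptyset$ can be partitioned into $r$ rectangles, then $\ell(H)\le r+m$.*

*Proof.* By Farkas' lemma, on the feasible region $1-x(K)$ equals a nonnegative constant plus a nonnegative combination of the $r$ slacks. Evaluate this identity at a feasible solution representing $M$.

For the converse, introduce a variable $y_R$ for each rectangle $R$. Impose $x,y\ge0$ and, for each nonempty $K$, the equation $x(K)+\sum_R y_R=1$, where $R$ ranges over the rectangles having $K$ as a row. A matching $M$ is feasible with $y_R=1$ when $M$ is a column of $R$, and $y_R=0$ otherwise. $\square$

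*Proof of Theorem 1.2.* First consider the acyclic network whose nodes are the subsets of $V$ and a sink. Each subset $U$ has an arc to the sink, and an arc labeled $e$ to $U\cup e$ for each hyperedge $e$ disjoint from $U$. Send a unit flow from $\emptyset$ to the sink, and let $x_e$ be the total flow on arcs labeled $e$. This describes the matching polytope with at most $2^n(m+1)$ inequalities.

For the other bound we give a protocol, using random splitting as in color coding [AYZ95]. Let $t_0=\lceil\log k\rceil$ and $\lambda=\lfloor\ln(m+1)\rfloor+1$. For $1\le t\le t_0$, consider a matching split into parts $M_1,M_2$ of at most $2^{t-1}$ hyperedges each. There are at most $(m+1)^{2^t}$ such pairs. With probability at least $2^{-k2^t}$, a random set $Z\subseteq V$ contains all hyperedges of $M_1$ and avoids all hyperedges of $M_2$. By the union bound, some list $\mathcal Z_t$ of $2^{k2^t}2^t\lambda$ sets contains a suitable $Z$ for every pair.

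Alice holds $K$ and Bob holds $M$. Alice names a hyperedge of $K$. Bob's *candidates* are the at most $k$ hyperedges of $M$ that meet it. They include any member of $K\cap M$. For $t=t_0,\dots,1$ the players do the following.

- Bob splits his candidates into parts $M_1,M_2$ of size at most $2^{t-1}$, and names a suitable $Z\in\mathcal Z_t$.
- Alice says whether $Z$ contains a member of $K$. If it does, then no member of $M_2$ lies in $K$, since $K$ is intersecting. Otherwise no member of $M_1$ lies in $K$. Bob discards the excluded part.

Finally Bob names his remaining candidate, if any, and Alice says whether it lies in $K$. The number of transcripts is at most

$$2m(m+1)\prod_{t=1}^{t_0}2|\mathcal Z_t|\le 2^{O(k^2)}m^2\lambda^{t_0}\le 2^{O(k^2)}m^3,$$

where we used $\lambda^{t_0}\le 2^{t_0^2+(\log\lambda)^2}$ and $2^{(\log\lambda)^2}=O(m)$. The transcripts partition the inputs into rectangles, so Lemma 2.1 applies. $\square$

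## 3 The Lower Bound

We fix the constants

$$\Lambda=2^{128},\qquad \delta=\Lambda^{-13},\qquad g=2^{384},$$

and then a constant $\kappa\ge\max\{3g,2/\delta\}$ such that

$$3\xi\exp(-\delta\xi/16)\le 2^{-12/\delta}\qquad\text{for all }\xi\ge\kappa.\tag{3.1}$$

Until Section 3.5, the integers $s,w,k,n$ satisfy

$$w\text{ is even},\qquad 1/\delta\le s\le w/2,\qquad k\ge\kappa w,\qquad |V|=n=sk.\tag{3.2}$$

We put $N=sw$. Note that $N\le n/2$, $k\le\delta n$ and $s\le\delta k/4$.

The *grid* $[s]\times[w]$ has $N$ *cells*, and its *column* $j$ is $\{j\}\times[w]$. A *placement* is an injection $a$ from the grid into $V$. Let $C_j(a)$ be the image of column $j$, and define

$$K_a=\{e\subseteq V:\ |e|=k,\ e\text{ contains some }C_i(a)\text{ and meets every }C_j(a)\}.$$

This family is intersecting, since a column contained in one member is met by every other member.

A *coloring* is a map $b:V\to[s]$ whose classes $f_i(b)=b^{-1}(i)$ all have size $k$. These classes form a matching $M_b$. From now on a rectangle is a product $\mathcal A\times\mathcal B$ of a set of placements and a set of colorings. It is disjoint if $K_a\cap M_b=\emptyset$ throughout.

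A pair $(a,b)$ colors the grid by $b\circ a$. We regard $j$ as the default color of column $j$. A *defect* is a partial coloring of the grid that gives no cell its default color. The defect of $(a,b)$ is the restriction of $b\circ a$ to the cells with a non-default color. A defect is *light* if it uses each color at most $2w$ times. For partial maps, $|\cdot|$ is the size of the domain and $\subseteq$ denotes restriction.

For a light defect $\sigma$, let $D_\sigma$ be the uniform distribution on the pairs with defect $\sigma$. Such pairs exist because $3w\le k$. For an injective partial placement $\alpha$, let $D^\alpha_\sigma$ be $D_\sigma$ conditioned on $a\supseteq\alpha$. The permutations of $V$ that fix $\operatorname{im}\alpha$ pointwise act transitively on the support of $D_\sigma^\alpha$. It follows that:

- under $D_\sigma$, the placement $a$ is uniform;
- under $D^\alpha_\sigma$, the coloring $b$ is uniform subject to the colors that $\sigma$ and the defaults prescribe on $\operatorname{im}\alpha$.

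### 3.1 The Signed Measure

A color $i$ is *complete* in a defect if it appears in every column $j\ne i$.

**Lemma 3.1.** *There are real numbers $\gamma_\tau$, indexed by the light defects, with the following properties.*

1. *$\gamma_\emptyset=1$ and $\sum_\tau|\gamma_\tau|\le2^{2N}$.*
2. *If $\gamma_\tau\neq0$, then in each column $\tau$ has either no cells or at least $w/2$ cells.*
3. *Put $L(\sigma)=\sum_{\tau\supseteq\sigma}(-1)^{|\tau|-|\sigma|}\gamma_\tau$. If $L(\sigma)\ne0$, then more than $s/2$ colors are complete in $\sigma$.*

*Proof.* Take a variable $z_{ij}$ for each color $i$ and each column $j\neq i$. Define

$$F_j=\prod_{i\ne j}(1+z_{ij})\cdot\sum_{|\mu|<w/2}\ \prod_{i\ne j}(-z_{ij})^{\mu_i},$$

where $\mu$ ranges over nonnegative integer vectors and $|\mu|$ is the sum of the entries. The second factor is the power series of the inverse of the first, truncated below degree $w/2$. So all monomials of $F_j-1$ have degree between $w/2$ and $w/2+s\le w$. The absolute values of the coefficients of $F_j$ sum to at most $2^s\cdot2^{s+w/2}\le2^{2w}$.

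Let $F=\prod_jF_j$, which has degree at most $N$. Call a monomial *heavy at $i$* if its degree in the variables of color $i$ exceeds $2w$. Obtain $G$ from $F$ by deleting every monomial that is heavy at some color.

The *type* of a defect is the array $\nu$ in which $\nu_{ij}$ counts its cells of color $i$ in column $j$. For each monomial $z^\nu$ of $G$, defects of type $\nu$ exist and are light. Divide the coefficient $G_\nu$ equally among them to define $\gamma$. Properties 1 and 2 follow.

For property 3, let $I_0$ be a set of at least $s/2$ colors, and choose a column $j(i)\ne i$ for each $i\in I_0$. We claim that

$$G\text{ vanishes identically when }z_{i,j(i)}=-1\text{ for all }i\in I_0.\tag{3.3}$$

Let $F^I$ consist of the terms of $F$ that are heavy at every color in $I$. By inclusion-exclusion, $G=\sum_{I\subseteq[s]}(-1)^{|I|}F^I$. If $I\supseteq I_0$, then a term of $F^I$ would have degree above $2w\cdot s/2=N$, so $F^I=0$. Otherwise take $i\in I_0\setminus I$. Selecting the terms that are heavy on $I$ commutes with multiplication by $1+z_{i,j(i)}$. This factor divides $F$, and hence it divides $F^I$. This proves (3.3).

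By symmetry within columns, $L(\sigma)$ depends only on the type of $\sigma$. Its sum over the defects of a type $\mu$ is

$$\sum_\nu G_\nu(-1)^{|\nu|-|\mu|}\prod_{i\neq j}\binom{\nu_{ij}}{\mu_{ij}}.$$

This is the coefficient of $y^\mu$ in $G$ after the substitution $z_{ij}=y_{ij}-1$. If at least $s/2$ colors are not complete, we can choose $I_0$ and $j(i)$ with $\mu_{i,j(i)}=0$ for all $i\in I_0$. Then (3.3) shows that the coefficient is zero. $\square$

For a function $p$ on light defects, define the finite difference

$$\Delta_\tau p=\sum_{\sigma\subseteq\tau}(-1)^{|\tau|-|\sigma|}p(\sigma).$$

Exchanging sums, and using property 1 together with $|\tau|\le N$, gives

$$\sum_\sigma L(\sigma)p(\sigma)=\sum_\tau\gamma_\tau\Delta_\tau p,\qquad \sum_\sigma L(\sigma)=1,\qquad\sum_\sigma|L(\sigma)|\le2^{3N}.\tag{3.4}$$

Our signed measure is $\Phi=\sum_\sigma L(\sigma)D_\sigma$. On its support at least three colors are complete, so every column sees at least two colors. No color class then contains a column, and $K_a\cap M_b=\emptyset$. Therefore

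$$\sum_{a,b}\Phi(a,b)\bigl(1-|K_a\cap M_b|\bigr)=1.\tag{3.5}$$

The main step is the following estimate, which we prove in the next three subsections.

**Theorem 3.2.** *Every disjoint rectangle $R$ satisfies $|\Phi(R)|\le2^{1-N}$.*

### 3.2 Differences of High Order

The first lemma holds for all rectangles, disjoint or not.

**Lemma 3.3.** *Let $\mathcal A\times\mathcal B$ be a rectangle, let $\alpha$ be a partial placement, and put $p(\sigma)=D_\sigma^\alpha(\mathcal A\times\mathcal B)$. If a light defect $\tau$ has $d$ cells outside the domain of $\alpha$, then $|\Delta_\tau p|\le2^{|\tau|}g^{-d/2}$.*

*Proof.* Let $T$ be the set of these $d$ cells. Group the terms of $\Delta_\tau p$ by the restriction $\sigma_0$ of $\sigma$ to the domain of $\alpha$. There are $2^{|\tau|-d}$ groups, so it suffices to bound each by $2^dg^{-d/2}$.

Fix $\sigma_0$. A *frame* consists of the following data:

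- an extension of $\alpha$ to all cells outside $T$;
- disjoint blocks $B_q$ of $2g$ unused vertices, one for each $q\in T$;
- colors for all vertices outside the blocks.

Each placed cell must receive its color under $\sigma_0$, or its default color where $\sigma_0$ is undefined. All classes must have size $k$ once each block $B_q$ is split evenly between $\tau(q)$ and the default color of $q$. Frames exist, because each color is requested by at most $3w$ cells, each cell requests at most $g$ vertices of that color, and $3gw\le k$.

Choose a uniform frame. In each block, independently choose a uniform even split and a uniform vertex $a(q)$. This gives a pair $(a,b)$. Let $\chi_q=1$ if $a(q)$ has color $\tau(q)$, and let $\chi_q=-1$ otherwise.

The signs are independent and uniform, and they determine the defect $\sigma$. Conditioned on the signs, the distribution of $(a,b)$ is invariant under the permutations fixing $\operatorname{im}\alpha$ pointwise, so it equals $D^\alpha_\sigma$. The sum of our group is therefore

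$$\pm2^d\ \mathbb E\Bigl[\mathbf 1_{\mathcal A}(a)\mathbf 1_{\mathcal B}(b)\prod_{q\in T}\chi_q\Bigr].$$

Now fix the frame. Then $a$ depends only on the chosen vertices, and $b$ only on the splits. Encode the split of one block by a balanced vector $y\in\{\pm1\}^{2g}$. For $u\ne v$ we have $\mathbb E[y_uy_v]=-1/(2g-1)$. So every real function $h$ on the block satisfies

$$\mathbb E_y\bigl(\mathbb E_v\,h(v)y_v\bigr)^2=\frac{\mathbb E h^2-(\mathbb Eh)^2}{2g-1}\le\frac{\mathbb Eh^2}{g}.$$

Thus the operator $h\mapsto\mathbb E_v\,h(v)y_v$ has $L^2$ norm at most $g^{-1/2}$, and its $d$-fold tensor power has norm at most $g^{-d/2}$. Both indicator functions have norm at most one. The expectation is therefore at most $g^{-d/2}$ in absolute value. $\square$

### 3.3 The Structure of Disjoint Rectangles

Let $a_i$ be the restriction of a placement $a$ to column $i$. A *piece* is a triple $(X,Y,\alpha)$, where $X\subseteq Y$ are sets of placements and $\alpha$ is a partial placement, with the three properties below. Here $\rho(\beta)$ is the fraction of the placements extending $\beta$ that lie in $Y$.

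- **(P1)** Every $a\in X$ extends $\alpha$, and $|\alpha|\le N/16$. In each column, $\alpha$ fixes either all cells or fewer than $w/2$ cells.
- **(P2)** $\rho(\alpha)>0$, and $\rho(\beta)\le\Lambda^{|\beta|-|\alpha|}\rho(\alpha)$ for all $\beta\supseteq\alpha$.
- **(P3)** $\rho(\alpha\cup a_i)\ge\rho(\alpha)/(2s)$ for all $a\in X$ and $i\in[s]$.

**Lemma 3.4.** *Every set $\mathcal A$ of placements can be partitioned into a set of density below $2^{-4N}$ and sets $X_1,X_2,\dots$ that belong to pieces $(X_t,Y_t,\alpha_t)$ with $Y_t\subseteq\mathcal A$. Moreover, for a uniform placement $a$,*

$$\sum_t\Pr[a\supseteq\alpha_t]\le2^{4N+1}.$$

*Proof.* Let $Y$ be the part of $\mathcal A$ not yet removed, and suppose that its density is at least $2^{-4N}$. Define

$$\varphi(\alpha)=\sum_j\min\{w/2,\ \text{the number of cells of column }j\text{ fixed by }\alpha\}.$$

Choose $\alpha$ to maximize $\rho(\alpha)\Lambda^{-\varphi(\alpha)}$, breaking ties in favor of larger $|\alpha|$. Comparison with the empty map gives

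$$1\ge\rho(\alpha)\ge2^{-4N}\Lambda^{\varphi(\alpha)},$$

so $\varphi(\alpha)\le N/32$. Comparison with the extensions of $\alpha$ gives (P2).

Suppose that some column has at least $w/2$ fixed cells and also a free cell. By averaging, we can fix that cell without lowering $\rho$. This leaves $\varphi$ unchanged, contrary to the choice of $\alpha$. Hence there is no such column, and $|\alpha|\le2\varphi(\alpha)\le N/16$.

Let $X$ consist of the members of $Y$ that extend $\alpha$ and satisfy the inequalities in (P3). For each $i$, the members of $Y$ that extend $\alpha$ and violate the $i$-th inequality form at most a $\rho(\alpha)/(2s)$ fraction of all extensions of $\alpha$. Thus

$$\Pr[a\in X]\ge\tfrac12\rho(\alpha)\Pr[a\supseteq\alpha]\ge2^{-4N-1}\Pr[a\supseteq\alpha].$$

Remove $X$ and repeat. The removed sets are disjoint, so summing this inequality completes the proof. $\square$

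Fix a piece $(X,Y,\alpha)$. Given $\beta\supseteq\alpha$ and a column $j$, call a vertex $v\notin\operatorname{im}\beta$ *useful* if some free cell $q$ of column $j$ satisfies $\rho(\beta\cup\{q\mapsto v\})\ge\rho(\beta)/4$.

**Lemma 3.5.** *Suppose that $|\beta|-|\alpha|\le2w$, that $\rho(\beta)\ge2^{-2w}\rho(\alpha)$, and that $\beta$ leaves more than $w/2$ cells of column $j$ free. Then at least $3\delta n$ vertices are useful.*

*Proof.* Let $U$ be the set of useful vertices. We may assume that $|U|\le n/2$. Let $\mathcal E$ be the event that at least $w/4$ free cells of column $j$ are placed in $U$.

First take a uniform member of $Y$ that extends $\beta$. A free cell $q$ goes to a vertex $v\notin\operatorname{im}\beta$ with probability

$$\frac{\rho(\beta\cup\{q\mapsto v\})}{\rho(\beta)\,(n-|\beta|)}.$$

So each free cell of column $j$ lands outside $U$ with probability at most $1/4$. By Markov's inequality, $\mathcal E$ has probability at least $1/2$.

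Next take a uniform placement that extends $\beta$. Since $n-|\beta|\ge n/2$, a union bound shows that $\mathcal E$ has probability at most $2^w(2|U|/n)^{w/4}$. The event is determined by the extension $\beta'$ of $\beta$ to column $j$, and (P2) gives $\rho(\beta')\le\Lambda^{3w}\rho(\alpha)$.

Combining the two estimates, we obtain

$$2^{-2w-1}\rho(\alpha)\le\Pr[a\in Y\text{ and }\mathcal E\mid a\supseteq\beta]\le2^w(2|U|/n)^{w/4}\Lambda^{3w}\rho(\alpha).$$

Hence $|U|\ge2^{-17}\Lambda^{-12}n\ge3\delta n$. $\square$

Call a color $i$ *exceptional* for a coloring $b$ if its class $f=f_i(b)$ satisfies all of the following.

- **(E1)** $f$ contains $C_i(a)$ for some $a\in X$.
- **(E2)** $f$ meets the image of every column that $\alpha$ fixes entirely.
- **(E3)** There is no $a'\in Y$ with $f\in K_{a'}$.

Exceptional colors are rare, because a placement satisfying (E1) can usually be changed so that $f$ meets all the other columns.

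**Lemma 3.6.** *For every light defect $\sigma$, the probability under $D_\sigma^\alpha$ that at least $\delta s$ colors are exceptional is at most $2^{s-12N}$.*

*Proof.* Fix a color $i$, and condition on the classes of fewer than $\delta s$ other colors. We show that $i$ is exceptional with conditional probability at most $2^{-12w/\delta}$. The lemma then follows by a union bound over the sets of $\lceil\delta s\rceil$ colors, revealing their classes in turn.

The classes already revealed cover a set $O$ of fewer than $\delta n$ vertices. The class $f$ consists of a prescribed part $f^0\subseteq\operatorname{im}\alpha$ and vertices $v_1,\dots,v_{k'}$, where $k'\ge k-3w$. The latter are sampled uniformly without replacement from $V\setminus(O\cup\operatorname{im}\alpha)$. Condition (E2) depends only on $f^0$, so we may assume that it holds.

Let $h\le w$ be the number of cells of column $i$ that $\alpha$ leaves free. If (E1) holds, then there are a set $P$ of $h$ indices and a placement $a\in X$ with

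$$C_i(a)\subseteq f^0\cup\{v_t:t\in P\}.$$

There are at most $\binom kw\le(3k/w)^w$ choices of $P$. Fix one, and condition on the vertices indexed by it. If there is such an $a$, choose one and set $\beta=\alpha\cup a_i$. If there is none, this $P$ contributes nothing.

List the columns that $\beta$ does not fix entirely. By (P1), each has more than $w/2$ free cells. At least $k-4w\ge k/2$ vertices of $f$ remain unrevealed, and we reveal them one at a time. Whenever the new vertex is useful for $\beta$ and the first column on the list, we extend $\beta$ by a cell witnessing this and delete that column from the list.

By (P3), throughout this process

$$|\beta|-|\alpha|\le w+s\le2w,\qquad\rho(\beta)\ge\frac{\rho(\alpha)}{2s\cdot4^s}\ge2^{-2w}\rho(\alpha).$$

So Lemma 3.5 supplies $3\delta n$ useful vertices while the list is nonempty. None lies in $\operatorname{im}\alpha$, fewer than $\delta n$ lie in $O$, and at most $k\le\delta n$ have already been revealed as members of $f$. Each step therefore succeeds with conditional probability at least $\delta$. Since $s\le\delta k/4$, the Chernoff bound shows that the list fails to become empty with probability at most $\exp(-\delta k/16)$.

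If the list becomes empty, then $\rho(\beta)>0$ gives some $a'\in Y$ extending $\beta$. The class $f$ contains $C_i(a')$. It meets the listed columns by construction, and the remaining columns by (E2). Thus $f\in K_{a'}$, and (E3) fails.

Summing over $P$ and using (3.1), the probability that $i$ is exceptional is at most

$$(3k/w)^w\exp(-\delta k/16)\le2^{-12w/\delta}.\qquad\square$$

### 3.4 The Mass of a Disjoint Rectangle

*Proof of Theorem 3.2.* Write $R=\mathcal A\times\mathcal B$ and apply Lemma 3.4 to $\mathcal A$. Since $a$ is uniform under each $D_\sigma$, (3.4) shows that the leftover set contributes at most $2^{3N}2^{-4N}=2^{-N}$ in absolute value.

For a piece $(X,Y,\alpha)$, put $\Phi^\alpha=\sum_\sigma L(\sigma)D^\alpha_\sigma$. Then

$$\Phi(X\times\mathcal B)=\Pr[a\supseteq\alpha]\cdot\Phi^\alpha(X\times\mathcal B).$$

We will show that

$$|\Phi^\alpha(X\times\mathcal B)|\le2^{1-8N}.\tag{3.6}$$

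By Lemma 3.4 this gives $|\Phi(R)|\le2^{-N}+2^{4N+1}2^{1-8N}\le2^{1-N}$, as required.

Let $\mathcal B^*$ consist of the colorings in $\mathcal B$ with at least $\delta s$ exceptional colors. Lemma 3.6 and (3.4) give

$$|\Phi^\alpha(X\times\mathcal B^*)|\le2^{3N+s-12N}\le2^{-8N}.$$

Partition $\mathcal B\setminus\mathcal B^*$ into sets $\mathcal B_J$ according to the value $J\subseteq[s]$ of

$$J(b)=\{i:\ \text{there is no }a\in X\text{ with }C_i(a)\subseteq f_i(b)\}.$$

Fix $J$, and put $p(\sigma)=D^\alpha_\sigma(X\times\mathcal B_J)$.

*Case 1: $|J|<s/4$.* Suppose that some pair $(a,b)\in X\times\mathcal B_J$ has a defect $\sigma$ with $L(\sigma)\ne0$. By Lemma 3.1, more than $s/4$ colors outside $J$ are complete in $\sigma$. Let $i$ be one of them. It satisfies (E1) because $i\notin J$. It satisfies (E2) by completeness for the columns other than $i$, and by (E1) for column $i$. It satisfies (E3) because $Y\times\mathcal B\subseteq R$ is disjoint.

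So $b$ has more than $s/4\ge\delta s$ exceptional colors, contrary to $b\notin\mathcal B^*$. Hence $\Phi^\alpha(X\times\mathcal B_J)=0$.

*Case 2: $|J|\ge s/4$.* If $\sigma$ has no cell in some column $j\in J$, then every pair with defect $\sigma$ satisfies $C_j(a)\subseteq f_j(b)$. By the definition of $J(b)$, this forces $p(\sigma)=0$. Thus $\Delta_\tau p=0$ unless $\tau$ has a cell in every column of $J$.

If $\tau$ has such cells and $\gamma_\tau\neq0$, then Lemma 3.1 gives $|\tau|\ge(s/4)(w/2)=N/8$. By (P1), at least $N/16$ cells of $\tau$ lie outside the domain of $\alpha$. Now Lemma 3.3 and (3.4) give

$$|\Phi^\alpha(X\times\mathcal B_J)|=\Bigl|\sum_\tau\gamma_\tau\Delta_\tau p\Bigr|\le2^{2N}\cdot2^N\cdot g^{-N/32}=2^{-9N}.$$

There are $2^s\le2^N$ choices of $J$. Adding their contributions to that of $\mathcal B^*$ proves (3.6). $\square$

### 3.5 From Rectangles to Linear Programs

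*Proof of Theorem 1.1.* Let $C=2\kappa/\delta$. Given $k\ge C$ and $n\ge Ck$, choose

$$w=2\lfloor k/(2\kappa)\rfloor,\qquad s=\min\{\lfloor n/k\rfloor,\ w/2\}.$$

We use only $sk$ of the vertices. On these, (3.2) holds, and $N=sw=\Omega(\min\{n,k^2\})$.

Suppose that a relaxation of size $r$ implies the intersecting family constraints. Lemma 2.1 gives nonnegative functions with

$$1-|K_a\cap M_b|=\sum_{t=0}^ru_t(a)v_t(b).$$

Each product is at most one, so after rescaling we may assume that $u_t$ and $v_t$ take values in $[0,1]$. Then $u_t(a)v_t(b)$ is the average, over uniform $\theta,\theta'\in[0,1]$, of the indicator function of the rectangle $\{u_t>\theta\}\times\{v_t>\theta'\}$. On each of these rectangles $1-|K_a\cap M_b|$ is positive, so the rectangle is disjoint.

By (3.5) and Theorem 3.2, we get $1\le(r+1)2^{1-N}$. Hence $r\ge2^{N-1}-1$. $\square$

*Proof of Corollary 1.3.* The first statement follows from Theorem 1.2. For the second, let $k_0=\min\{k,\lfloor(\log m)^{2/3}\rfloor\}$, and take the complete $k_0$-uniform hypergraph on $k_0^2$ vertices. For large $m$ it has at most $2^{2k_0\log k_0}\le m$ hyperedges. Add $k-k_0$ private vertices to each hyperedge. This changes neither the matchings nor the intersecting families. Theorem 1.1 now gives $\ell(H)\ge2^{ck_0^2}=m^{\omega(1)}$. $\square$

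The communication bound stated in Section 1.1 follows as well. A deterministic protocol with $t$ bits partitions the disjoint pairs into at most $2^t$ rectangles, so (3.5) and Theorem 3.2 give $t\ge N-1$. For $n=k^2$ this is $\Omega(k^2)$, and the protocol of Section 2 uses $O(k^2)$ bits.

## Concluding Remarks

We have determined the size of linear relaxations that imply the intersecting family constraints, up to a constant in the exponent and a factor polynomial in the number of hyperedges. Our signed measure may have exponentially large total variation, so the proof does not tolerate a constant violation of the constraints. We leave open the size needed to imply $x(K)\le1+\epsilon$ on the complete hypergraph, for fixed $\epsilon>0$ and growing $k$. It would also be interesting to know whether Theorem 1.1 holds for complete $k$-partite hypergraphs.
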